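# Extending Any Two-Armed Bandit Algorithm to the Stochastic Multi-Objective Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we reduce the stochastic Multi-Objective Multi-Armed Bandit (MO-MAB), with $K$ independent arms and $N$ arbitrarily dependent objectives, to the standard bandit with two arms. The reduction uses a two-armed algorithm as a black box and knows neither its analysis nor the reward model. At every horizon, it inherits the gap-dependent bound of that algorithm, up to a factor $O(\ln(KN))$ and a factor 4 in the gaps, while balancing its plays among the optimal arms of positive margin. If the algorithm has logarithmic regret and the mean vectors are distinct, a variant keeps its asymptotic constant with no loss. A known-horizon variant transfers worst-case bounds to the sum of the regret and the error in covering the Pareto front. We prove that this last transfer is optimal up to universal constants when $K\le 2^N$, for every convex, weakly compact reward model on which the mean is continuous.

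## 1 Multi-Objective Multi-Armed Bandit

A MO-MAB instance [1] has a set $\mathcal K$ of $K\ge2$ arms and $N\ge1$ objectives. At each episode, the player selects one arm. The $s$-th play of arm $k$ reveals an outcome $\boldsymbol x_{k,s}\in\mathbb R^N$. Outcomes are independent across arms and plays, and identically distributed for a given arm. Their coordinates may depend on each other in any way. We write $\nu_{k,i}$ for the law of coordinate $i$ of arm $k$, $\mu_{k,i}$ for its mean, and $\boldsymbol\mu_k$ for the mean vector.

For vectors, $\succeq$ and $\succ$ stand for $\ge$ and $>$ in every coordinate, and $[\varepsilon]^N$ is the constant vector. The *gap* and the *margin* of arm $k$ are

$$\Delta_k=\max_{b\in\mathcal K}\min_i(\mu_{b,i}-\mu_{k,i})\quad\text{and}\quad\eta_k=\min_{b\ne k}\max_i(\mu_{k,i}-\mu_{b,i}).$$

The optimal set $\mathcal K^*$ consists of the arms with $\Delta_k=0$, and their mean vectors form the Pareto front. An arm has a positive margin when no other arm matches or exceeds it on all objectives. If $n_k(T)$ counts the plays of $k$ in the first $T$ episodes, the regret is

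$$R(T)=\sum_{k\in\mathcal K}n_k(T)\Delta_k. \tag{1}$$

Regret alone does not capture the problem, since one can make it small by optimizing a single objective and ignoring the others [4, 5]. The player should serve the whole front. We measure this in two ways.

- The *lag* of an optimal arm $j$ is $\max_b n_b(T)-n_j(T)$.
- The *covering error* $\Gamma(T)$ is the least $\varepsilon\ge0$ such that, for every arm $a$, some arm $b$ with $n_b(T)\ge T/(2K)$ satisfies $\boldsymbol\mu_b+[\varepsilon]^N\succeq\boldsymbol\mu_a$.

The second measure asks the frequently played arms to $\varepsilon$-dominate [6] all arms. For $N=1$ we have $T\,\Gamma(T)\le2R(T)$, so it adds no requirement to the standard bandit.

## 2 Pareto UCB1\* and Other Extensions

Drugan and Nowé [1] extended UCB1 [2] by playing uniformly among the arms whose vectors of upper confidence bounds are non-dominated. Durand, Bordet and Gagné [3] observed that each suboptimal arm only needs to be compared with one optimal arm, the one that dominates it most. We call this arm its *witness*. For rewards in $[0,1]^N$, their Pareto UCB1\* has the bound

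$$\mathbb E[R(T)]\le\sum_{k\notin\mathcal K^*}\frac{8\ln(T\sqrt[4]N)}{\Delta_k}+\Big(1+\frac{\pi^2}3\Big)\sum_{k\notin\mathcal K^*}\Delta_k .$$

Their broader aim was a method for carrying standard bandit guarantees over to the MO-MAB. The method reopens the proof of the standard heuristic, and it needs that heuristic to provide an index for each arm.

Recent work also proceeds one reward model at a time. For bounded rewards, Guan and Xu [7] obtain a regret governed by the easiest objective by committing to a single optimal arm. Xu [8] obtains balanced play with logarithmic regret for sub-Gaussian rewards with a known variance proxy, under a separation condition and with a temperature that exceeds an instance-dependent threshold.

We prove a transfer that needs no index, no confidence bound and no assumption on the tails. To our knowledge, no such reduction was known. Several of its ingredients are classical. Black-box learners are fed from stored rewards in work on delayed feedback [9]. Duels between a leader and its challengers appear in subsampling algorithms [10]. Medians of independent repetitions are a standard way to raise confidence, used for bandits in [11]. The graph-theoretic tool is due to Chvátal and Lovász [12].

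## 3 Pareto-$\mathcal A$

Let $\mathcal A$ be any two-armed, single-objective algorithm, possibly randomized. An algorithm tuned for a given horizon is allowed, and is continued arbitrarily past it. Let $m_H(\nu,\nu')$ be the expected number of times that $\mathcal A$ selects an arm of law $\nu$ in its first $H$ steps, when the other arm has law $\nu'$. We take the larger value over the two orderings of the arms. Thus $m_H\ge1/2$, and $m_H$ is nondecreasing in $H$.

We simulate $\mathcal A$ on stored outcomes of two arms, restricted to one objective, and call such a simulation a *game*. The arm that $\mathcal A$ selects less often is presumed worse. Two difficulties arise. A game between two suboptimal arms may request many outcomes of one of them, so most games must be left unfinished. The verdicts may also be cyclic, so that every arm loses to another, and errors can add up along chains of verdicts.

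Algorithm 1 handles the first difficulty by playing a non-candidate only for its games against the candidates. It handles the second by choosing the candidates as a *quasi-kernel*. This is a set of vertices of a directed graph, with no arc between them, from which every vertex can be reached by at most two arcs.

The algorithm consults a *referee*. At stage $r$, the referee decides whether $b$ *wins* against $a$ on objective $i$, using its own randomness and at most the first $q_r$ outcomes of both arms. Two arms never win against each other on the same objective. Arm $b$ *beats* $a$ if it wins on every objective. Verdicts are defined from the full outcome sequences, observed or not. They are *shown* once the games that can be completed from the stored outcomes settle them.

---

**Algorithm 1** Pareto-$\mathcal A$

1. Assume increasing quotas $q_0,q_1,\dots$ and a referee. Store every outcome, and set $\mathcal C_0=\mathcal K$.
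2. **For** stages $r=0,1,2,\dots$ **do**
   1. Play the arms of $\mathcal C_r$ in turn until each has $q_r$ outcomes in total.
   2. **For all** $k\notin\mathcal C_r$, play $k$ as long as it has fewer than $q_r$ outcomes and no arm of $\mathcal C_r$ is shown to beat it at stage $r$.
   3. Let $\mathcal F_r$ be the set of arms with $q_r$ outcomes. Draw an arc from $b$ to $a$ in $\mathcal F_r$ when $b$ beats $a$.
   4. Let $\mathcal C_{r+1}$ be a quasi-kernel of this graph.

---

In this section we use the *median referee*. Let

$$L=\lceil\ln(K^2N)\rceil,\qquad G=2L-1,\qquad q_r=G2^r.$$

Deal the outcomes of each arm cyclically into $G$ columns. For each unordered pair of arms, each objective and each column, start one game. It has independent internal randomness and reads that column of both arms from the top. At stage $r$, arm $b$ wins against $a$ on objective $i$ if, in at least $L$ of their $G$ games, $a$ is selected in fewer than half of the first $2^r$ steps.

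The performance of $\mathcal A$ on the instance at hand is summarized by

$$M_T(g)=\max\big(\{1\}\cup\{m_T(\nu_{a,i},\nu_{b,i}):\mu_{b,i}-\mu_{a,i}\ge g\}\big),$$

$$\rho_H=\max_{a,b,i}\,(\mu_{b,i}-\mu_{a,i})\,m_H(\nu_{a,i},\nu_{b,i}).$$

The first quantity bounds its plays of an arm that is worse by at least $g$. The second is its largest two-armed regret. The reduction knows neither.

**Theorem 1.** *For every algorithm $\mathcal A$, every instance and every $T$, Pareto-$\mathcal A$ with the median referee satisfies*

$$\mathbb E[n_k(T)]\le66\,G\,M_T(\Delta_k/4)\quad\text{for every arm }k\notin\mathcal K^*,$$

$$\mathbb E\big[\max_b n_b(T)-n_j(T)\big]\le66\,G\,M_T(\eta_j)\quad\text{for every arm }j\text{ with }\eta_j>0.$$

Every growth rate in $T$ is therefore preserved, whether bounded, logarithmic, polynomial or merely sublinear. For worst-case bounds, we stop the stages early.

**Theorem 2.** *Let $T\ge KG$ be known, $H=\lfloor T/(KG)\rfloor$ and $r^*=\lfloor\log_2H\rfloor$. Run Pareto-$\mathcal A$ with the median referee through stage $r^*$, then play the arms of $\mathcal C_{r^*+1}$ in turn. For every $\mathcal A$ and every instance,*

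$$\mathbb E[R(T)+T\,\Gamma(T)]\le720\,KG\,\rho_H .$$

Both theorems hold instance by instance, so the adaptivity of $\mathcal A$ is inherited too. For example, two-armed regret $O(w\sqrt H)$ is possible for rewards in an unknown interval of length $w$ [13]. Theorem 2 then gives $O(w\sqrt{KT\ln(KN)})$, still without knowledge of the interval.

**Fact 1** (Quasi-kernels [12]). *Every finite loopless directed graph has a quasi-kernel.*

To construct one, remove a vertex $v$ together with its out-neighbours and recurse. Then add $v$, unless a vertex already chosen has an arc to $v$.

**Fact 2** (Median bound). *The median of $2L-1$ independent nonnegative variables with means at most $m$ is at least $d$ with probability at most $(4m/d)^L$.*

This follows from Markov's inequality and a union bound over the subsets of size $L$.

**Definition 1** (Upsets, $\xi_r$). *An upset at stage $r$ is a triple $(a,b,i)$ such that $\mu_{b,i}>\mu_{a,i}$ but $b$ does not win against $a$ on objective $i$. Let $\xi_r$ be the largest value of $\mu_{b,i}-\mu_{a,i}$ over the upsets, or $0$ if there is none.*

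**Definition 2** (Quantities $D_H$, $Y_H$, $Z_H$). *Let $D_H(a,b,i)$ be the median, over the $G$ games between $a$ and $b$ on objective $i$, of the number of selections of $a$ in the first $H$ steps. With empty maxima equal to $0$, let*

$$Y_H(g)=\max_{\mu_{b,i}-\mu_{a,i}\ge g}D_H(a,b,i),\qquad Z_H=\max_{\mu_{b,i}>\mu_{a,i}}(\mu_{b,i}-\mu_{a,i})D_H(a,b,i).$$

The proofs rest on a deterministic lemma, valid for any referee. The witness of an arm may be missing from the candidate set, but the lemma provides a substitute.

**Lemma 1.** *At every stage $r$, the following hold.*

1. *For every arm $a$, some $b\in\mathcal C_{r+1}$ satisfies $\boldsymbol\mu_b\succeq\boldsymbol\mu_a-[3\xi_r]^N$.*
2. *If $\xi_r<\Delta_k/4$, then $k\notin\mathcal C_{r+1}$ and some $b\in\mathcal C_{r+1}$ satisfies $\boldsymbol\mu_b\succ\boldsymbol\mu_k+[\Delta_k/4]^N$.*
3. *If $\xi_r<\eta_j$, then $j\in\mathcal C_{r+1}$.*

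*Proof.* If $b$ beats $a$, then $a$ wins against $b$ on no objective, so

$$\boldsymbol\mu_b\succeq\boldsymbol\mu_a-[\xi_r]^N. \tag{2}$$

Every arm belongs to $\mathcal F_r$ or is beaten by an arm of $\mathcal C_r\subseteq\mathcal F_r$. It can thus be reached from $\mathcal C_{r+1}$ through at most three beatings, and Equation 2 gives item 1.

For item 2, apply item 1 to an arm attaining the maximum in $\Delta_k$. This gives $b\in\mathcal C_{r+1}$ with $\boldsymbol\mu_b\succeq\boldsymbol\mu_k+[\Delta_k-3\xi_r]^N$. Since $\Delta_k-3\xi_r>\Delta_k/4>\xi_r$, arm $b$ beats $k$. A quasi-kernel contains no arc, so $k\notin\mathcal C_{r+1}$.

For item 3, Equation 2 shows that no arm beats $j$. Hence $j$ belongs to $\mathcal F_r$ and to each of its quasi-kernels. ∎

We now prove Theorem 1. Fix a suboptimal arm $k$ and an integer $H$, and write $Y=Y_H(\Delta_k/4)$. We claim that, throughout the stages $r$ with $2^r\le H$, the number of plays of $k$ satisfies

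$$n_k\le G\max\{1,4Y\}. \tag{3}$$

If $r=0$ or $2^r\le4Y$, this follows from $n_k\le q_r$. Otherwise $r\ge1$ and $Y<2^{r-1}/2$. Since $D_H$ is nondecreasing in $H$, the better arm then wins every comparison with a difference of at least $\Delta_k/4$, at both stages $r-1$ and $r$. By Lemma 1, $k\notin\mathcal C_r$ and some $b\in\mathcal C_r$ exceeds $k$ by more than $\Delta_k/4$ on every objective.

On each objective, at least $L$ of the games between $k$ and $b$ select $k$ at most $Y$ times in $2^r$ steps. When $k$ is considered, $b$ already has $2^r$ outcomes in each column. These games can therefore be completed once $k$ has $GY$ outcomes, and they show that $b$ beats $k$. Stage $r$ thus makes no play of $k$ beyond its $GY$-th, which proves Equation 3.

There are at most $K^2N/2\le e^L/2$ triples with $\mu_{b,i}>\mu_{a,i}$. With $M=M_H(g)$, Fact 2 gives $\mathbb P[Y_H(g)\ge d]\le\frac12(4eM/d)^L$. As $L\ge2$,

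$$\mathbb E[\max\{Y_H(g),4eM\}]\le4eM+\frac12\int_{4eM}^\infty\Big(\frac{4eM}{x}\Big)^Ldx\le6eM. \tag{4}$$

A stage $r\ge1$ begun within $T$ episodes has $2^r\le q_{r-1}\le T$. We may thus take $H=T$ in Equations 3 and 4. Since $M\ge1$ and $24e<66$, the first bound follows.

For the second bound, let $r$ be the stage of episode $T$. The arms of $\mathcal C_r$ begin this stage with equal and maximal counts. They are played in turn up to the quota, which no arm exceeds, so their lag is at most one. If $r=0$ or $2^r>4Y_T(\eta_j)$, then $j\in\mathcal C_r$, by Lemma 1 in the latter case. Otherwise the lag of $j$ is at most $q_r\le4GY_T(\eta_j)$. Equation 4 completes the proof of Theorem 1. ∎

We turn to Theorem 2. Stage $r^*$ ends within $Kq_{r^*}\le T$ episodes. We have $Y_H(\Delta_k/4)\le4Z_H/\Delta_k$, and $\Delta_k\le2\rho_H$ because $m_H\ge1/2$. By Equation 3, the regret up to the end of this stage is at most $KG(2\rho_H+16Z_H)$.

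By Lemma 1, every later play costs at most $4\xi_{r^*}$. Each arm of $\mathcal C_{r^*+1}$ has at least $q_{r^*}>T/(2K)$ plays, so the lemma also gives $\Gamma(T)\le3\xi_{r^*}$. An upset $(a,b,i)$ at stage $r^*$ requires $D_H(a,b,i)\ge2^{r^*}/2>T/(4KG)$. Hence $T\xi_{r^*}\le4KGZ_H$, and

$$R(T)+T\,\Gamma(T)\le KG(2\rho_H+44Z_H).$$

Fact 2 gives $\mathbb P[Z_H\ge z]\le\frac12(4e\rho_H/z)^L$, so $\mathbb E[Z_H]\le6e\rho_H$ as in Equation 4. Since $2+264e<720$, Theorem 2 follows. ∎

## 4 Pareto-$\mathcal A^*$

When $\mathcal A$ has logarithmic regret, both the factor $G$ and the loss in the gap can be removed asymptotically. The idea is to replace long games by many short ones. Their error probabilities multiply, while their costs add up and concentrate.

Pareto-$\mathcal A^*$ is Algorithm 1 with the following *serial referee*. Let

$$H_r=3+\lfloor r^{1/4}\rfloor,\qquad L_r=1+\Big\lceil\frac{r\ln2}{\ln H_r-\sqrt{\ln H_r}}\Big\rceil,\qquad q_r=100\cdot2^r .$$

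At stage $r$, each pair of arms plays $2L_r-1$ consecutive games of $H_r$ steps on each objective. The first game reads both outcome sequences from the beginning. Each later game restarts $\mathcal A$ with fresh randomness and resumes reading where the previous one stopped, so these games are independent and identically distributed.

Arm $b$ *takes* a game if $a$ is selected fewer than $H_r/2$ times, and it wins once it has taken $L_r$ games. The quota suffices for all the games, because $2L_rH_r\le(4+28r)(3+r)\le q_r$.

**Theorem 3.** *Let $\kappa(\nu,\nu')=\limsup_{H\to\infty}m_H(\nu,\nu')/\ln H$, and assume that $\kappa(\nu_{a,i},\nu_{b,i})<\infty$ whenever $\mu_{a,i}<\mu_{b,i}$. Let $j$ be an arm with $\eta_j>0$. Under Pareto-$\mathcal A^*$, the expected lag of $j$ is bounded uniformly in $T$, and every arm $k$ with $\boldsymbol\mu_j\succ\boldsymbol\mu_k$ satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E[n_k(T)]}{\ln T}\le\max_i\kappa(\nu_{k,i},\nu_{j,i}).$$

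If the mean vectors are distinct, every suboptimal arm has a witness of positive margin: among the maximizers in $\Delta_k$, take one with the largest sum of coordinates. To first order, the arm then costs no more than it would under $\mathcal A$ against its witness alone, on the hardest objective. Neither $K$, $N$ nor $|\mathcal K^*|$ enters the constant.

For instance, on $[0,1]$, KL-UCB [14] has $\kappa\le1/\mathrm{kl}(\mu_{k,i},\mu_{j,i})$, where $\mathrm{kl}$ is the Bernoulli divergence. For the witness this is at most $1/(2\Delta_k^2)$, against $8/\Delta_k^2$ in [3]. No reduction can improve Theorem 3 by a uniform factor. Indeed, with identical Bernoulli objectives this example meets the Lai–Robbins lower bound [15].

To prove Theorem 3, we first bound the cost of upsets. For large $r$, every triple with $\mu_{a,i}<\mu_{b,i}$ has $8m_{H_r}(\nu_{a,i},\nu_{b,i})\le\exp(\sqrt{\ln H_r}-1)$. Fact 2 with $d=H_r/2$ gives

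$$\mathbb P[\xi_r>0]\le K^2N\,2^{-r}e^{-L_r}.$$

Since $L_r$ is of order $r/\ln r$, we obtain

$$\sum_{r\ge1}q_r\,\mathbb P[\xi_{r-1}+\xi_r>0]<\infty. \tag{5}$$

If $\xi_{r-1}=0$, Lemma 1 gives $j\in\mathcal C_r$ and $k\notin\mathcal C_r$. The lag of $j$ during stage $r$ is then at most one, and it is at most $q_r$ otherwise. Equation 5 proves the first assertion.

Now fix $\varepsilon\in(0,1/2)$. Let $L'_r=\lceil(1+\varepsilon)L_r\rceil$ and $\bar m_r=\max_im_{H_r}(\nu_{k,i},\nu_{j,i})$. Choose $r_0\ge1$ such that $L'_r\le2L_r-1$ and $2\bar m_r/H_r\le\varepsilon/4$ for all $r>r_0$. For such $r$, let $E_r$ be the event that, on some objective, the first $L'_r$ games between $j$ and $k$ satisfy one of the following:

- fewer than $L_r$ of them are taken by $j$;
- together they read more than $L'_r(\bar m_r+1)$ outcomes of $k$.

Arm $j$ fails to take a given game with probability at most $\varepsilon/4$, whereas the first case requires a fraction of failures of at least $\varepsilon/2$. Each game reads between $0$ and $H_r$ outcomes of $k$, with mean at most $\bar m_r$. Hoeffding's inequality therefore gives

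$$\mathbb P[E_r]\le N\big(e^{-\varepsilon^2L_r/8}+e^{-2L_r/H_r^2}\big).$$

As $L_r/H_r^2$ is of order $\sqrt r/\ln r$, the series $\sum_rL_rH_r\mathbb P[E_r]$ converges.

Suppose that $\xi_{r-1}=\xi_r=0$. Then $j$ is a candidate and beats $k$. This is shown once $k$ has $2L_rH_r$ outcomes. Outside $E_r$, at most $L'_r(\bar m_r+1)$ outcomes are needed. Only stages $r\le\log_2T$ begin within $T$ episodes, so

$$n_k(T)\le q_{r_0}+\max_{r\le\log_2T}L'_r(\bar m_r+1)+\sum_{r>r_0}\Big(2L_rH_r\,I(E_r)+q_r\,I(\xi_{r-1}+\xi_r>0)\Big).$$

The last sum has finite expectation. Since $L_r\ln H_r\sim r\ln2$, the maximum is at most

$$\Big((1+\varepsilon)\max_i\kappa(\nu_{k,i},\nu_{j,i})+o(1)\Big)\ln T.$$

Letting $\varepsilon\to0$ proves Theorem 3. ∎

The proofs of Theorems 1 to 3 never use that $\mu_{k,i}$ is a mean, or that the same algorithm serves every objective. They hold for any real scores of the laws, such as quantiles or risk measures, given a two-armed algorithm for each score.

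## 5 Optimality of Pareto-$\mathcal A$

We now show that, for a large family of models, an algorithm designed for the MO-MAB cannot do much better than the reduction. Let $\mathcal D$ be a set of laws on $\mathbb R$ with finite means $\mu(\nu)$. Let $\rho^*(H)$ be the minimax expected regret of the two-armed bandit with laws in $\mathcal D$ and horizon $H$. Let $W^*(K,N,T)$ be the minimax value of $\mathbb E[R(T)+T\,\Gamma(T)]$ over the instances with all $\nu_{k,i}\in\mathcal D$.

**Theorem 4.** *There is a universal constant $c>0$ with the following property. Let $\mathcal D$ be convex and compact for weak convergence, and let the mean be continuous on $\mathcal D$. For $K\ge2$, $N\ge1$, $T\ge KG$ and $H=\lfloor T/(KG)\rfloor$,*

$$\frac{c}{\sqrt{1+(\ln K)/N}}\;KG\,\rho^*(H)\le W^*(K,N,T)\le720\,KG\,\rho^*(H).$$

*In particular, the two bounds match up to a universal constant when $K\le2^N$.*

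The set of all laws on $[0,1]$ qualifies, with $\rho^*(H)$ of order $\sqrt H$ [16]. So does the set of laws with $\mathbb E|X|^p\le1$ for a fixed $p\in(1,2]$, with $\rho^*(H)$ of order $H^{1/p}$ [11, 17]. For $K\le2^N$ and $T\ge KG$, the values of $W^*$ in these models are respectively of order

$$\sqrt{KT\ln(KN)}\quad\text{and}\quad\big(K\ln(KN)\big)^{1-1/p}\,T^{1/p}.$$

**Definition 3** (Quantities $h^2$, $\omega$). *Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ be the squared Hellinger distance. Following Donoho and Liu [18], let*

$$\omega=\sup\{\mu(\nu')-\mu(\nu):\nu,\nu'\in\mathcal D,\ h^2(\nu,\nu')\le1/H\}.$$

**Fact 3** (Testing convex sets). *Let $\mathcal U$ and $\mathcal V$ be convex, weakly compact sets of laws on $\mathbb R^2$, with $h^2(P,Q)>\alpha$ for all $P\in\mathcal U$ and $Q\in\mathcal V$. Some test between them, based on $n$ independent observations, has both error probabilities at most $e^{-n\alpha}$.*

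This goes back to Le Cam and Birgé, and we recall the argument of [19]. The case of an empty set is trivial. We have

$$1-h^2(P,Q)=\inf_\phi\tfrac12\big(\mathbb E_Pe^{\phi}+\mathbb E_Qe^{-\phi}\big),$$

where $\phi$ ranges over bounded continuous functions. By Sion's minimax theorem, a single $\phi$ makes this average at most $1-\alpha$ for all $P$ and $Q$. After adding a constant to $\phi$, both expectations are at most $1-\alpha$. The sign of the sum of $\phi$ over the observations is then the required test, by Markov's inequality.

The upper bound in Theorem 4 is Theorem 2, applied to algorithms approaching $\rho^*(H)$. For the lower bound, we compare both minimax values with $\omega$.

**Mixtures.** Given $\nu,\nu'\in\mathcal D$ and $0<\tau\le1/4$, define three *levels*

$$P_v=\tfrac12(\nu+\nu')+(v-1)\tau(\nu'-\nu)\in\mathcal D,\qquad v\in\{0,1,2\}.$$

Each is at least $(\nu+\nu')/4$. Using $(p-p')^2\le2(p+p')(\sqrt p-\sqrt{p'})^2$ for the densities, we get

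$$\max\{\chi^2(P_0,P_2),\chi^2(P_2,P_0)\}\le64\tau^2h^2(\nu,\nu'). \tag{6}$$

The means of $P_0$ and $P_2$ differ by $2\tau|\mu(\nu')-\mu(\nu)|$, and $h^2\le\chi^2$. Taking $\tau=1/(8x)$ shows that, for $x\ge1$,

$$h^2(\nu,\nu')\le x^2/H\quad\Longrightarrow\quad|\mu(\nu')-\mu(\nu)|\le4x\omega. \tag{7}$$

In particular, all differences of means are at most $4\sqrt H\omega$. We may thus assume $\omega>0$.

**Two arms.** We show that

$$\rho^*(H)\le96H\omega. \tag{8}$$

Let $g_s=2^{s+4}\omega$ and $S=\lfloor\log_4H\rfloor$. Among the laws on $\mathbb R^2$ with marginals in $\mathcal D$, let $\mathcal U$ contain those whose second mean is at most the first. For $0\le s\le S$, let $\mathcal V_s$ contain those whose second mean exceeds the first by at least $g_s$. These sets are convex and weakly compact.

A member of $\mathcal U$ and a member of $\mathcal V_s$ differ by at least $g_s/2>4\cdot2^s\omega$ in one marginal mean. By Equation 7 and data processing, they satisfy $h^2>4^s/H$. Fact 3 gives a test with errors at most $e^{-(s+1)}$ from $t_s=\lceil(s+1)H/4^s\rceil$ pairs of outcomes.

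Play the two arms alternately. For $s=S,S-1,\dots,0$, when both arms have $t_s$ outcomes, apply this test in both orders. Commit as soon as an arm is declared better.

If the true difference is below $g_0$, the regret is at most $16H\omega$. Otherwise it lies in $[g_s,g_{s+1})$ for some $s\le S$. The worse arm is then played at most $t_s$ times, except with probability at most $e^{-(s+1)}+\sum_{s'\ge s}e^{-(s'+1)}\le e^{-s}$. The regret is at most

$$g_{s+1}(t_s+He^{-s})\le2^{s+5}H\omega\big((s+2)4^{-s}+e^{-s}\big)\le96H\omega,$$

which proves Equation 8.

**A hard family of instances.** Let

$$\beta=\min\{\lfloor N/4\rfloor,\lfloor\log_2(K-1)\rfloor\},\quad B=2^\beta,\quad J=\Big\lfloor\frac{K-1}B\Big\rfloor,\quad N'=N-2\beta,\quad\lambda=\ln(2BN').$$

Then $K/2\le BJ\le K-1$ and $\lambda\le G$. Moreover, $\lambda$ is at least each of $\ln2$, $\ln N$ and $\min\{\ln K,(N\ln2)/4\}$. Hence

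$$G/\lambda=O\big(1+(\ln K)/N\big). \tag{9}$$

Choose $\nu,\nu'$ with $h^2(\nu,\nu')\le1/H$ and $\mu(\nu')-\mu(\nu)\ge\omega/2$. Form the levels with $\tau=\frac1{16}\sqrt{\lambda/G}$. The means of consecutive levels differ by some $\varepsilon\ge\tau\omega/2$.

The objectives are independent. We call $2\beta$ of them *code* objectives and the other $N'$ *hidden* objectives. Form $B$ groups of $J$ arms, indexed by $u\in\{0,1\}^\beta$, and assign the levels as follows.

- The arms of group $u$ have levels $(u,[1]^\beta-u)$ on the code objectives and level $0$ on the hidden ones.
- The remaining arms, of which there is at least one, have level $2$ on the code objectives and level $1$ on the hidden ones.
- Independently, each group is left *null* with probability $1/2$. Otherwise, one uniformly chosen arm of the group becomes *special*, and one of its hidden objectives, chosen uniformly, is raised to level $2$.

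Every non-special arm of a group has gap at least $\varepsilon$. A special arm has margin at least $\varepsilon$. Indeed, it exceeds the other special arms on a code objective, and all non-special arms on its raised objective. Thus $\Gamma(T)\ge\varepsilon$ whenever a special arm has fewer than $T/(2K)$ plays.

**Likelihood ratios.** For an arm $k$ of a group, let

$$\Lambda_k(n)=\frac1{N'}\sum_{i\text{ hidden}}\ \prod_{s\le n}\frac{dP_2}{dP_0}(x_{k,s,i}),\qquad\delta=\frac1{96B}.$$

When the group is null, $\Lambda_k$ is a positive martingale with mean one. We claim that in this case

$$\mathbb P\big[\min_{n\le GH}\Lambda_k(n)<\delta\big]\le1/16. \tag{10}$$

Let $y=e^{\lambda/4}$. Both divergences in Equation 6 satisfy $(1+\chi^2)^{GH}\le y$. Independence of the objectives gives $\operatorname{Var}\Lambda_k(GH)\le y/N'$, and Jensen's inequality gives $\mathbb E[1/\Lambda_k(GH)]\le y$.

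If $N'\ge64y$, Kolmogorov's inequality bounds the probability of falling below $1/2$ by $4y/N'\le1/16$. Otherwise $y^4=2BN'<128By$, so $y\le6B$. Doob's inequality for the submartingale $1/\Lambda_k$ then bounds the probability in Equation 10 by $\delta y\le1/16$.

**The lower bound.** Fix any policy, and include the random instance in all probabilities. We show that $\mathbb E[R(T)+T\,\Gamma(T)]$ is at least a constant times $\varepsilon T$. We may assume that $\mathbb E[R(T)]\le\varepsilon T/128$.

Let $f_u$ be the fraction of the arms of group $u$ with at least $T/(2K)$ plays. Since $BJ\ge K/2$, we have $R(T)\ge\frac{\varepsilon T}{4B}\sum_uf_uI(u\text{ null})$. Therefore

$$\frac1B\sum_u\mathbb E[f_uI(u\text{ null})]\le\frac1{32}. \tag{11}$$

Write $\Lambda_k=\Lambda_k(n_k(T))$, and let $\bar\Lambda_u$ be its average over group $u$. Call arm $k$ *neglected* if $n_k(T)<T/(2K)$ and $\Lambda_k\ge\delta$. Call group $u$ *exposed* if at least half of its arms are neglected and $\bar\Lambda_u\le4$. Both properties are determined by the observed history.

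Given that $u$ is null, $\bar\Lambda_u$ has mean one, so it exceeds $4$ with probability at most $1/4$. Also $T/(2K)<GH$. Equations 10 and 11 and Markov's inequality show that the expected fraction of exposed groups is at least

$$\frac12-\frac18-2\Big(\frac1{32}+\frac1{32}\Big)=\frac14 .$$

With probability at least $1/8$, there are thus at least $B/8$ exposed groups.

The prior and the likelihood factor over the groups, so the groups remain independent given the history. Arm $k$ of group $u$ is special with posterior probability $\Lambda_k/(J(1+\bar\Lambda_u))$. An exposed group therefore contains a neglected special arm with posterior probability at least $\delta/10$. It follows that

$$\mathbb P[\Gamma(T)\ge\varepsilon]\ge\tfrac18\big(1-e^{-B\delta/80}\big).$$

This is a positive universal constant, because $B\delta=1/96$. For some universal $c'>0$, we have shown that

$$W^*(K,N,T)\ge c'\varepsilon T\ge\frac{c'}{32}\sqrt{\lambda/G}\;KG\,H\omega .$$

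Substituting Equations 8 and 9 proves Theorem 4. ∎

## 6 Conclusion

We have shown that a two-armed bandit algorithm can be extended to the stochastic MO-MAB without opening its analysis. Its gap-dependent bounds carry over at every horizon, with a factor $O(\ln(KN))$ and a factor 4 in the gaps. Its logarithmic constant carries over unchanged when the mean vectors are distinct. For the convex models of Theorem 4 and $K\le2^N$, the two-armed minimax regret determines, up to universal constants, the minimax cost of playing well while covering the front.

These guarantees come from three variants of Algorithm 1, and we do not claim that one variant achieves all of them. Theorem 3 gives no uniform control of its lower-order terms. For a fixed number of objectives, Theorem 4 leaves a factor of order $\sqrt{\ln K}$ between its bounds.

## References

[1] M. M. Drugan and A. Nowé. Designing multi-objective multi-armed bandits algorithms: A study. In *IJCNN*, 2013.

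[2] P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[3] A. Durand, C. Bordet, and C. Gagné. Improving the Pareto UCB1 algorithm on the multi-objective multi-armed bandit. In *NIPS Workshop on Bayesian Optimization*, 2014.

[4] A. Durand and C. Gagné. Estimating quality in multi-objective bandits optimization. arXiv:1701.01095, 2017.

[5] M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. In *ICML*, 2023.

[6] M. Laumanns, L. Thiele, K. Deb, and E. Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation*, 10(3):263–282, 2002.

[7] C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026.

[8] M. Xu. Balanced sampling in stochastic multi-objective bandits. arXiv:2610.35551, 2026.

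[9] P. Joulani, A. György, and C. Szepesvári. Online learning under delayed feedback. In *ICML*, 2013.

[10] D. Baudry, E. Kaufmann, and O.-A. Maillard. Sub-sampling for efficient non-parametric bandit exploration. In *NeurIPS*, 2020.

[11] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 59(11), 2013.

[12] V. Chvátal and L. Lovász. Every directed graph has a semi-kernel. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411, 1974.

[13] H. Hadiji and G. Stoltz. Adaptation to the range in K-armed bandits. *Journal of Machine Learning Research*, 24, 2023.

[14] A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. In *COLT*, 2011.

[15] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1):4–22, 1985.

[16] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

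[17] L. Wei and V. Srivastava. Minimax policy for heavy-tailed bandits. *IEEE Control Systems Letters*, 5(4), 2021.

[18] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19(2), 1991.

[19] A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9(2), 2015.
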